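# Minsquare and Minconvex Factors in Almost-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apollonio and Sebő proved that a subgraph with $k$ edges minimizing a separable convex function of the degrees can be found in polynomial time. For a graph with $m$ edges, we reduce this problem deterministically to $O(\log^2 m)$ *unweighted* maximum matching problems of size $O(m\log m)$. Lower and upper degree bounds are allowed. With the randomized matching algorithm of a recent OpenAI preprint, the expected running time is $m^{1+o(1)}$, where an addition or comparison of function values counts as one step. We also treat objectives that include edge weights. If there are no degree bounds, the data are polynomially bounded integers, and the second differences of the functions are at most $K\ge1$, the expected time is $Km^{1+o(1)}$. In particular, minsquare factors and maxfix covers of line graphs can be found in almost-linear expected time.

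## 1 Introduction

Throughout, $G=(V,E)$ is a graph with $n$ vertices, none isolated, and $m\ge2$ edges listed one by one. Parallel edges and loops are allowed, and a loop counts twice in the degree. Given integers $0\le l(v)\le u(v)\le d_G(v)$, a *factor* is a set $F\subseteq E$ with $l\le d_F\le u$. Each vertex carries a convex function $f_v$ on the integers of $[l(v),u(v)]$, given as a table. We look for a factor with exactly $k$ edges that minimizes
$$\Phi(F):=\sum_{v\in V}f_v(d_F(v))+\sum_{e\in F}w(e).$$
The case $w=0$ is the *minconvex problem*, and the general case is called *edge-weighted*. Our main result is that the minconvex problem is, up to logarithmic factors, no harder than finding a matching of maximum cardinality.

The leading example is the *minsquare problem*, where $f_v(t)=t^2$ and there are no degree bounds, that is, $l=0$ and $u=d_G$. Apollonio and Sebő [3] came to it from *maxfix covers*: sets of a given number of vertices that meet as many edges as possible. In the line graph of a simple graph these are the complements of the minsquare factors.

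Some terminology will be needed. A *slot* is a pair $(v,i)$ with $l(v)<i\le u(v)$. Its *price* is $c(v,i):=f_v(i)-f_v(i-1)$, which is nondecreasing in $i$. The set of slots is $S$, so $|S|\le2m$. We put $L_\lambda(F):=\Phi(F)-\lambda|F|$. The *size* of a graph is its number of vertices plus edges, and $\tilde O$ hides powers of $\log m$.

The main theorem of [3] says that a non-optimal solution can be improved by changing its degree sequence by at most 4 in $l_1$-norm. For the minsquare problem its authors derive the bound $O(n^{10})$ and indicate a refinement to $O(n^{5.5})$. Murota [20] extended the criterion to M-convex functions on jump systems, for which see also [23].

The fastest algorithms known to us use reductions to weighted factors with prescribed degrees [4, 6]; a recent variant is in [18]. With Gabow's algorithms they take $O(m(m+n\log n))$ time [10], or $\tilde O(m^{3/2}\log W)$ time for integer data bounded by $W$ [11]. For weighted factors of simple graphs there is also the bound $\tilde O(mn^{2/3}\log W)$ [9].

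Bipartite instances are minimum cost flow problems and take almost-linear time for polynomially bounded integer data [7]. Flows alone do not settle the general case. For two disjoint triangles and $k=3$, taking half of every edge gives the sum of squares 6, whereas the optimum is 8.

An almost-linear algorithm for maximum cardinality matching in general graphs has now been given in [21]. It also finds factors with prescribed degrees, but it handles no costs. The reduction of weighted to unweighted matching in [15, 22] loses a factor equal to the largest weight, and already for the sum of squares the prices are of the order of the maximum degree. We avoid this loss in two settings.

- The minconvex problem, with arbitrary convex functions and degree bounds, reduces to $O(\log^2m)$ maximum matching problems of size $O(m\log m)$ (Theorem 1). It can therefore be solved in expected time $m^{1+o(1)}$, with unit-cost additions and comparisons of function values (Corollary 2).
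- The edge-weighted problem without degree bounds can be solved in expected time $Km^{1+o(1)}$, if the data are polynomially bounded integers and consecutive prices at each vertex differ by at most $K\ge1$ (Theorem 5). For the sum of squares $K=2$.

The reductions are deterministic and do not depend on the preprint [21]. The almost-linear time bounds do depend on it.

Two observations are behind these results. First, when $w=0$, minimizing $L_\lambda$ is a *vertex*-weighted matching problem. Its solution depends only on an ordering, and this ordering changes only when $\lambda$ passes a sum of two prices. Second, with edge weights, a fractional optimum determines the optimal marginal price at every vertex to within $O(K)$.

Several tools are borrowed. The alternating walks and the convexity argument for them are those of [3]. The auxiliary graph is a Tutte-type gadget made sparse by a Beneš network [5], a device also used in [21]. The method for vertex-weighted matchings is due to Spencer and Mayr [24], and the search among sums to Johnson and Mizoguchi [16]. Starting from a fractional optimum is in the spirit of [2, 14].

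Section 2.1 collects the key facts, and Sections 2.2 and 2.3 prove the two results. Section 3 gives applications and discusses the limits of the method.

## 2 Main Results

We use the following results without proof.

**(A)** [21] A randomized algorithm, running in time $N^{1+o(1)}$ on simple graphs of size $N$, returns a maximum matching with probability at least $2/3$.

**(B)** (Gallai–Edmonds, see [17].) Let $D$ be the set of vertices exposed by some maximum matching, and $A$ the set of their neighbours outside $D$. Every maximum matching matches $A$ into distinct components of $D$. It exposes one vertex in each remaining component, and no other vertex. Conversely, every such matching of $A$, with any choice of one exposed vertex in each remaining component, extends to a maximum matching. One search of Edmonds' algorithm, which takes linear time [12], tests whether a given matching is maximum and, if so, finds $D$ and $A$.

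**(C)** [15, 22] A maximum weight matching for weights in $\{1,\dots,W\}$ can be found in $O(W)$ times the time needed for maximum cardinality matching in graphs of the same size.

**(D)** [7] In a network of size $N$ with polynomially bounded integer capacities and costs, an integral minimum cost circulation can be found deterministically in time $N^{1+o(1)}$.

We repeat (A) until its output passes the test in (B). This always yields a maximum matching, in expected time $N^{1+o(1)}$.

### 2.1 The Key Facts

A *move* changes the degree of one vertex by 1.

**(1)** *For $F,F'\subseteq E$, the set $F\Delta F'$ can be partitioned in linear time into walks with the following properties. Replacing $F$ by $F\Delta P$, for a walk $P$, changes $|F|$ by at most 1 and makes either no move or two moves. Altogether the walks make $|d_F(v)-d_{F'}(v)|$ moves at $v$, all towards $d_{F'}(v)$.*

Indeed, at each vertex pair as many ends of edges of $F\setminus F'$ as possible with ends of edges of $F'\setminus F$. Following the pairs splits $F\Delta F'$ into alternating walks. Each walk is closed or terminates in two unpaired ends. At $v$ there are $|d_F(v)-d_{F'}(v)|$ unpaired ends, all from the set with the larger degree at $v$. □

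**(2)** *Suppose that the factors $F^-$ and $F^+$ both minimize $L_\lambda$, and that $|F^-|\le k\le|F^+|$. Then a minimizer with $k$ edges can be found in linear time. It minimizes $\Phi$ among the factors with $k$ edges.*

Indeed, apply (1) to $F^-,F^+$. At least $|F^+|-|F^-|$ of the walks increase $|F^-|$ by 1. Let $P$ be the union of $k-|F^-|$ of these, and put $F:=F^-\Delta P$ and $F':=F^+\Delta P$. Then $|F|=k$.

The incidence vectors of $F,F'$ have the same sum as those of $F^-,F^+$. Moreover, $d_F(v)$ and $d_{F'}(v)$ lie between $d_{F^-}(v)$ and $d_{F^+}(v)$. So $F$ and $F'$ are factors, and convexity gives
$$L_\lambda(F)+L_\lambda(F')\le L_\lambda(F^-)+L_\lambda(F^+).$$
Hence $F$ is a minimizer. On factors with $k$ edges, $L_\lambda$ and $\Phi$ differ by a constant. □

Next we translate factors into matchings. For $d$ a power of two, define a digraph $N_d$ with $d$ inputs and $d$ outputs as follows. The digraph $N_1$ is a single node. To obtain $N_{2d}$, take two copies of $N_d$, and add $2d$ new inputs and $2d$ new outputs. The new inputs $2j-1$ and $2j$ send arcs to the $j$-th input of both copies. The new outputs $2j-1$ and $2j$ receive arcs from the $j$-th output of both copies. The size of $N_d$ is $O(d\log 2d)$.

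Any $r$ inputs can be linked to any $r$ outputs by node-disjoint paths. To see this, assign the chosen inputs, in increasing order, alternately to the first and the second copy, and do the same with the chosen outputs. Each copy gets equally many inputs and outputs, and the terminals $2j-1,2j$ never go to the same copy. So induction applies.

For each $v$ take a copy of $N_d$ with $d_G(v)\le d<2d_G(v)$, and assign the edge ends at $v$ to distinct inputs. The graph $H$ has two *inner* vertices $z^-,z^+$ for each node $z$ of these networks. Those coming from $v$ form the set $H_v$. It also has a *pendant* vertex $(v,i)$ for every $v$ and $1\le i\le u(v)$, so the slots are among the pendant vertices. The edges of $H$ are:

- $z^-z^+$ for every node $z$, and $y^+z^-$ for every arc from $y$ to $z$;
- $\bar e:=y^-z^-$ for every $e\in E$, where $y,z$ are the inputs assigned to the ends of $e$;
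- an edge from $(v,i)$ to $z^+$, where $z$ is the $i$-th output of the network of $v$.

The graph $H$ is simple and can be built in time $O(m\log m)$. For a matching $M$ of $H$ put $F(M):=\{e:\bar e\in M\}$. Let $j_v(M)$ be the number of covered vertices $(v,i)$, and $q_v(M)$ the number of exposed vertices of $H_v$.

**(3)** *(a) Every matching $M$ of $H$ satisfies $|d_{F(M)}(v)-j_v(M)|\le q_v(M)$ for all $v$.*

*(b) Every factor $F$ equals $F(M)$ for a matching $M$ that covers all inner vertices and exactly the pendant vertices $(v,i)$ with $i\le d_F(v)$.*

Indeed, $H_v$ has equally many plus and minus vertices, and an edge of the first kind covers one of each. The other edges of $M$ cover $d_{F(M)}(v)$ minus vertices and $j_v(M)$ plus vertices of $H_v$. This gives (a).

For (b), link the inputs assigned to the ends of $F$ at $v$ to the first $d_F(v)$ outputs. Take the edges corresponding to the arcs of these paths, the pendant edges at their last nodes, the edges $\bar e$ for $e\in F$, and $z^-z^+$ for each node $z$ on no path. □

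The last fact is essentially that of Spencer and Mayr [24]. We prove it because we need it with the matching algorithm as a black box.

**(4)** *Let a simple graph of size $N\ge2$ be given, with a linear order on its vertices. Using $O(\log N)$ maximum matching computations in graphs of size at most $N$, and $O(N\log N)$ further steps, one can find a matching that minimizes the total weight of the exposed vertices simultaneously for all positive weights that are nonincreasing along the order.*

Augmenting a matching exposes no vertex, so only maximum matchings need to be considered. Compute $D$ and $A$ as in (B). In a component of $D$ it is best to expose its last vertex. Give each component the weight of that vertex, and order the set $B$ of components accordingly. By (B), it remains to match $A$ into a heaviest possible subset of $B$, in the bipartite graph of adjacencies between $A$ and $B$. One more call then matches all the vertices that are not to be exposed.

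For $Y\subseteq B$, let $\nu(Y)$ be the largest number of elements of $Y$ covered by a matching. Call a matching *greedy* if it covers $\nu(Y)$ elements of every initial segment $Y$ of $B$. A greedy matching is maximum, so it covers $A$. It is also optimal for all our weights, since these are nonnegative combinations of indicator vectors of initial segments.

We find a greedy matching recursively, in any bipartite graph $(A,B)$ with $B$ ordered. An instance comes with an initial segment $B_0$ that is known to be coverable by a matching. At the start $B_0=\emptyset$. If $|B\setminus B_0|\le1$, match $B_0$ and search once for an augmenting path.

Otherwise let $B_1$ consist of $B_0$ and the first half of $B\setminus B_0$, rounded up. Compute a maximum matching $M$ between $A$ and $B_1$. Let $R$ be the set of vertices of $B_1$ reachable by alternating paths from the exposed vertices of $B_1$, these included. Let $A_1$ be the set of neighbours of $R$. Then $M$ matches $A_1$ into $R$, and $B_1\setminus R$ into $A\setminus A_1$. Solve the two instances
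$$(A_1,R)\ \text{ with segment }B_0\cap R,\qquad (A\setminus A_1,\,B\setminus R)\ \text{ with segment }B_1\setminus R.$$
Denote their functions by $\nu_1,\nu_2$. The union of the two solutions is greedy. For an initial segment $Y$ there are two cases.

- If $Y\subseteq B_1$, the union covers $\nu_1(Y\cap R)+|Y\setminus R|$ elements of $Y$. This is best possible because $R$ has no neighbour outside $A_1$.
- If $Y\supseteq B_1$, it covers $|A_1|+\nu_2(Y\setminus R)$ elements of $Y$. This is best possible because every edge missing $A_1$ belongs to the second instance.

The recursion has depth $O(\log N)$. The instances at one depth are vertex-disjoint, so one matching computation and $O(N)$ further steps serve all of them. □

### 2.2 Solving the Minconvex Problem

**Theorem 1.** *There is a deterministic algorithm that solves the minconvex problem, or reports that no factor has $k$ edges, using $O(\log^2m)$ maximum matching computations in simple graphs of size $O(m\log m)$ and $O(m\log^3m)$ further steps. It accesses the functions only by comparing sums $c(a)+c(b)$ with $a,b\in S$, each comparison counting as one step.*

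*Proof.* Call a matching of $H$ *admissible* if it covers every vertex outside $S$, and let $X(M)$ be the set of slots it covers. By (3a), $F(M)$ is then a factor, and
$$2|F(M)|=\sum_v l(v)+|X(M)|.$$
If $S=\emptyset$, all factors have the same number of edges, and one perfect matching computation suffices. So suppose $S\ne\emptyset$.

Put $\gamma_\lambda(s):=2c(s)-\lambda$. The first slots of each vertex are its cheapest, so an admissible $M$ satisfies
$$2L_\lambda(F(M))\le\sum_v\bigl(2f_v(l(v))-\lambda l(v)\bigr)+\sum_{s\in X(M)}\gamma_\lambda(s).$$
Equality holds for the matchings of (3b). Hence, if an admissible $M$ minimizes $\gamma_\lambda(X(M))$, then $F(M)$ minimizes $L_\lambda$.

Call the numbers $c(a)+c(b)$ *critical*, where $a=b$ is allowed. They divide the real line into open intervals.

*One interval.* Let $I$ be such an interval and $\lambda\in I$. Since $2c(s)$ is critical, $\gamma_\lambda(s)$ is nonzero and has constant sign on $I$. Form a vertex-weighted graph $H_I$ from $H$ as follows.

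- If $\gamma_\lambda(s)<0$, give $s$ the weight $|\gamma_\lambda(s)|$.
- If $\gamma_\lambda(s)>0$, join $s$ to a new vertex $s'$ of weight $|\gamma_\lambda(s)|$.
- All remaining vertices are *compulsory*. Give them a common weight greater than the sum of the weights above.

Restriction to $H$ is a bijection from the matchings of $H_I$ covering all compulsory vertices to the admissible matchings $M$. The vertex $s'$ is exposed exactly when $s\in X(M)$. Thus the total exposed weight is
$$\gamma_\lambda(X(M))+\sum_{s:\,\gamma_\lambda(s)<0}|\gamma_\lambda(s)|.$$

One order of the vertices of $H_I$ sorts the weights for all $\lambda\in I$. Indeed, $|\gamma_\lambda(a)|-|\gamma_\lambda(b)|$ equals $\pm2(c(a)-c(b))$ if the two signs agree, and $\pm2(c(a)+c(b)-\lambda)$ if they differ. Neither expression changes sign on $I$. If $I$ is specified as the interval just left or just right of a given critical number, the signs and the order are obtained from the permitted comparisons.

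Apply (4) with this order. If a compulsory vertex remains exposed, there is no factor at all. Otherwise we obtain a factor $F_I$ that minimizes $L_\lambda$ for every $\lambda\in I$. By continuity it does so at the finite endpoints of $I$ as well.

*Choosing the interval.* The function $\min_FL_\lambda(F)$ is concave in $\lambda$ and has slope $-|F_I|$ on $I$. So $|F_I|$ depends only on $I$, and it is nondecreasing from left to right. On the two unbounded intervals it equals the least and the greatest number of edges of a factor.

For a critical $\lambda$, let $F^-_\lambda$ and $F^+_\lambda$ be the factors obtained for the intervals on its left and right. If some factor has $k$ edges, it follows that some critical $\lambda$ satisfies
$$|F^-_\lambda|\le k\le|F^+_\lambda|.$$
Once such a $\lambda$ is found, (2) finishes the job. If a tested $\lambda$ has $|F^+_\lambda|<k$, we discard all critical numbers at most $\lambda$. If it has $|F^-_\lambda|>k$, we discard all those at least $\lambda$.

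The critical numbers need not be listed. Sort the slots by price. For each $a$, the slots $b$ for which $c(a)+c(b)$ is not yet discarded form an interval of this list. Take the median value of each nonempty interval. Test a weighted median $\lambda$ of these values, weighted by the lengths of the intervals. At least a quarter of the remaining pairs $(a,b)$ have value at most $\lambda$, and at least a quarter have value at least $\lambda$.

So after $O(\log m)$ tests we either succeed or run out of pairs. In the latter case no factor has $k$ edges. Choosing $\lambda$ and updating the intervals takes $O(m\log m)$ steps per test. Each test applies (4) twice, with $N=O(m\log m)$. The stated bounds follow. □

**Corollary 2.** *With unit-cost additions, subtractions and comparisons of function values, the minconvex problem can be solved in expected time $m^{1+o(1)}$ by an algorithm that never errs. It can be solved deterministically in time $\tilde O(m^{3/2})$. Neither bound depends on the magnitude of the values.*

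*Proof.* Use the verified form of (A), or the algorithm of Micali and Vazirani [19], in Theorem 1. □

### 2.3 Solving the Edge-Weighted Problem

In this section there are no degree bounds, and $w$ and the $f_v$ take integer values of absolute value $m^{O(1)}$. Let $K\ge1$ be an integer with $c(v,i+1)-c(v,i)\le K$ for all consecutive slots. Let $\tau\ge m\log m$ bound the time of a maximum matching computation in a simple graph of size $O(m\log m)$.

We first ignore the number of edges, and begin with small data.

**Lemma 3.** *If all prices and edge weights have absolute value at most an integer $C\ge1$, then $\Phi$ can be minimized over all $F\subseteq E$ in time $O(C\tau)$.*

*Proof.* In $H$ give $\bar e$ the cost $w(e)$, the edge at a slot $s$ the cost $c(s)$, and all other edges the cost 0. Put $q(M):=\sum_vq_v(M)$. For any matching $M$, (3a) gives
$$f_v(d_{F(M)}(v))\le f_v(j_v(M))+Cq_v(M).$$
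Also, $f_v(j_v(M))-f_v(0)$ is at most the total price of the covered slots of $v$. Therefore
$$\Phi(F(M))-\Phi(\emptyset)\le\operatorname{cost}(M)+Cq(M),$$
with equality for the matchings of (3b). It is thus enough to minimize the right-hand side over all matchings.

This is a maximum weight matching problem. The weight of an edge is $C$ times its number of inner endpoints, minus its cost, and so lies in $[0,3C]$. Delete the edges of weight 0 and apply (C). □

The next lemma shows that the data can always be made small.

**Lemma 4.** *With one minimum cost circulation computation in a network of size $O(m)$, and $O(m)$ further steps, one can find an objective of the same form whose prices and edge weights are integers of absolute value at most $7K$, and all of whose minimizers over $F\subseteq E$ minimize $\Phi$.*

*Proof.* Put $c(v,0):=c(v,1)$ and $c(v,d_G(v)+1):=c(v,d_G(v))$. Extend $f_v$ to a convex function on $\mathbb R$ by linear interpolation, using these two slopes outside $[0,d_G(v)]$. Then degrees $d_\xi$ and the value $\Phi(\xi)$ are defined for every $\xi\in[0,1]^E$.

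*A fractional optimum.* Build a network with a node $o$ and two nodes $v',v''$ for each $v$, with all capacities 1. A slot $(v,i)$ gives arcs $ov'$ and $v''o$ of cost $c(v,i)$. An edge $e=xy$ gives arcs $x'y''$ and $y'x''$ of cost $w(e)$.

Every $\xi$ yields a circulation of cost $2(\Phi(\xi)-\Phi(0))$: put $\xi_e$ on both arcs of $e$ and fill the cheapest slots first. Conversely, given a circulation, let $\xi_e$ be the average flow on the two arcs of $e$. By convexity, $2(\Phi(\xi)-\Phi(0))$ is at most the cost of the circulation. Hence an integral minimum cost circulation gives a half-integral minimizer $\xi$ of $\Phi$ on $[0,1]^E$.

*Truncating the prices.* Put
$$t_v:=\lceil d_\xi(v)\rceil,\qquad p_v:=c(v,t_v).$$
Let $\tilde c(v,i)$ be the point of $[p_v-3K,\,p_v+3K]$ nearest to $c(v,i)$. Let $\tilde f_v$ be the convex function with these prices and with $\tilde f_v(t_v)=f_v(t_v)$, and let $\tilde\Phi$ be the resulting objective.

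On the integers of $[0,d_G(v)]$ we have $\tilde f_v\le f_v$, with equality at $t$ whenever
$$c(v,t)\le p_v+3K\quad\text{and}\quad c(v,t+1)\ge p_v-3K.\tag{$*$}$$
We claim that every minimizer $F$ of $\tilde\Phi$ satisfies $(*)$ with $t=d_F(v)$ at every $v$. The claim gives $\Phi(F)=\tilde\Phi(F)$, and since $\tilde\Phi\le\Phi$, the set $F$ then minimizes $\Phi$.

To prove the claim we introduce two objects that the algorithm does not need to compute.

First, by the optimality of $\xi$, there are subgradients $\pi_v$ of $f_v$ at $d_\xi(v)$ with the following property. For $e=xy$, the number $r(e):=w(e)+\pi_x+\pi_y$ is nonnegative if $\xi_e<1$ and nonpositive if $\xi_e>0$. As a subgradient, $\pi_v$ satisfies
$$p_v\le\pi_v\le c(v,t_v+1)\le p_v+K.$$

Second, the values $1/2$ of $\xi$ can be rounded to give a set $\bar F$ with $|d_{\bar F}(v)-d_\xi(v)|\le1$ for all $v$. In the graph of the edges of value $1/2$, join a new vertex to all vertices of odd degree. In each component take every second edge of a closed Euler tour, started at the new vertex if it is present. The error is at most 1 at the start of a tour and at most $1/2$ elsewhere. In particular $|d_{\bar F}(v)-t_v|\le1$.

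With $g_v(t):=\tilde f_v(t)-\pi_vt$ we have
$$\tilde\Phi(F)=\sum_{e\in F}r(e)+\sum_vg_v(d_F(v)).$$
Making an edge agree with $\bar F$ never increases the first sum.

A move towards $d_{\bar F}(x)$ at any vertex $x$ increases the second sum by at most $K$. For a move down from $i$ we have $i\ge d_{\bar F}(x)+1\ge t_x$, so the change is $\pi_x-\tilde c(x,i)\le\pi_x-p_x\le K$. For a move up to $i$ we have $i\le t_x+1$, so the change is $\tilde c(x,i)-\pi_x\le K$.

Now suppose that $(*)$ fails at $v$ for $t=d_F(v)$.

- If $c(v,t)>p_v+3K$, then $t>t_v+1\ge d_{\bar F}(v)$. The move down from $t$ changes $g_v$ by $\pi_v-p_v-3K\le-2K$.
- If $c(v,t+1)<p_v-3K$, then $t<t_v-1\le d_{\bar F}(v)$. The move up from $t$ changes $g_v$ by $p_v-3K-\pi_v\le-3K$.

By (1), some walk $P\subseteq F\Delta\bar F$ makes this move and exactly one further move towards $d_{\bar F}$, possibly again at $v$. Then
$$\tilde\Phi(F\Delta P)\le\tilde\Phi(F)-2K+K<\tilde\Phi(F).$$
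This contradiction proves the claim.

*Truncating the edge weights.* Subtract $p_v$ from all prices $\tilde c(v,i)$, and add $p_x+p_y$ to the weight of each edge $xy$. This leaves $\tilde\Phi$ unchanged and puts all prices in $[-3K,3K]$.

An edge of weight above $6K$ is now in no minimizer, and an edge of weight below $-6K$ is in every minimizer. Both statements remain true after the edge weights are truncated to $[-7K,7K]$. On the sets that respect these forced choices, the truncation changes the objective by a constant. So it does not change the minimizers. □

**Theorem 5.** *Suppose that there are no degree bounds, that $w$ and the $f_v$ have polynomially bounded integer values, and that the second differences of the $f_v$ lie in $[0,K]$ for an integer $K\ge1$. Then, for any given $0\le k\le m$, the edge-weighted problem can be solved in time $m^{1+o(1)}+O(K\tau\log m)$. In particular, it can be solved without error in expected time $Km^{1+o(1)}$.*

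*Proof.* At a breakpoint $\lambda$ of the piecewise linear function $\min_FL_\lambda(F)$, there are minimizers with different numbers of edges. By (2), there are two whose numbers of edges differ by 1. So $\lambda$ is a difference of two values of $\Phi$, hence an integer. Consequently, for an integer $j$, a minimizer $F_j$ of $L_{j+1/2}$ minimizes $L_\lambda$ for all $\lambda\in[j,j+1]$.

The objective $2L_{j+1/2}$ has integer edge weights $2w(e)-2j-1$ and functions $2f_v$. For polynomially bounded $j$, Lemmas 4 and 3, with $2K$ in place of $K$, together with (D) give $F_j$ in time $m^{1+o(1)}+O(K\tau)$.

Let $\Lambda:=\max|w|+2\max|c|+1$. Then $F_{-\Lambda}=\emptyset$ and $F_\Lambda=E$. Bisection finds $j$ with $|F_{j-1}|\le k\le|F_j|$ in $O(\log m)$ rounds. Both sets minimize $L_j$, and (2) completes the solution. The last assertion follows from (A). □

## 3 Special Cases and Extensions

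### 3.1 Minsquare Factors and Maxfix Covers

In the following cases no arithmetic on long numbers is needed.

**Corollary 6.** *Each of the following can be found in expected time $m^{1+o(1)}$ on a word RAM.*

1. *A set $F$ of $k$ edges minimizing $\sum_vd_F(v)^2+\sum_{e\in F}w(e)$, for polynomially bounded integers $w(e)$.*
2. *A maxfix cover with a given number of vertices in the line graph of a given simple graph $G$.*
3. *A factor with $k$ edges, if one exists, whose degree sequence, sorted decreasingly, is lexicographically smallest.*

*Proof.* The first item is Theorem 5 with $K=2$.

For the second, we use the reduction of [3]. The set $E\setminus F$ misses $\sum_v\binom{d_F(v)}2$ edges of the line graph, so Corollary 2 applies. The line graph itself is never built.

For the third, take $f_v(t)=(n+2)^t$. The digits of $\Phi(F)$ in base $n+2$ count the vertices of each degree, so minimizing $\Phi$ is the required task. Two sums of two prices are compared by their larger slot indices, and then by their smaller ones. Thus the comparisons in Theorem 1 take constant time. □

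Conversely, $G$ has a matching with $k$ edges exactly when the minsquare value is $2k$, and then every optimal solution is a matching. Hence $O(\log m)$ minsquare computations give a maximum matching. By Theorem 1, the minsquare, minconvex and maximum matching problems are therefore equivalent up to logarithmic factors in the number and the size of the instances.

### 3.2 All Sizes at Once

Algorithms that add one edge at a time produce the optimum for every $k$, whereas Theorem 1 treats a single $k$. The following reduction, modelled on lower bounds for dynamic matching [1, 8], shows an obstacle to treating all $k$ equally fast.

**Proposition 7.** *If the optimal values of the minconvex problem for all $k$ can be computed in total time $m^{1+o(1)}$, even just for bipartite graphs with linear $f_v$ and degree bounds $l\le u=1$, then triangles can be detected in almost-linear time.*

*Proof.* Let $\Gamma$ be a simple graph on $\{1,\dots,r\}$. For each $i$ create the following vertices:

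- $x_i,x_i',y_i,y_i'$, of degree exactly 1 and cost 0;
- $a_i,b_i$, of degree at most 1 and price $2i$;
- $a_i',b_i'$, of degree at most 1 and price $2i+1$.

Join each unprimed vertex to its primed copy. For every ordered pair $(i,j)$ adjacent in $\Gamma$, add the edges $a_ix_j$, $x_i'y_j$ and $y_i'b_j$. The resulting graph is bipartite, and its size is linear in that of $\Gamma$.

A factor with $2r+2i-1$ edges covers $4i-2$ priced vertices. The unique cheapest set of that cardinality consists of $a_i,b_i$ and all priced vertices of smaller index. A factor covering exactly this set must contain $a_ja_j'$ and $b_jb_j'$ for all $j<i$.

The remaining vertices can be matched precisely when there are indices $j,h$ for which $a_ix_j$, $x_j'y_h$ and $y_h'b_i$ are edges. This means that $i,j,h$ form a triangle. So the optimum for $k=2r+2i-1$ equals the sum of the $4i-2$ smallest prices if and only if $i$ lies in a triangle. □

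### 3.3 Weights with Degree Bounds, and Parity Constraints

We do not obtain almost-linear time when edge weights and degree bounds occur together. With $l=u=1$ this is the minimum weight perfect matching problem.

The factor $K$ in Theorem 5 has a similar explanation. Take $f_v(t)=K\max(t-1,0)$ and $-K<w(e)<0$. The minimizers over all $F\subseteq E$ are then the maximum weight matchings for $-w$. Adding $m$ isolated edges of weight 0 and setting $k=m$ turns this into an instance of prescribed size. So a polylogarithmic dependence on $K$ would give an almost-linear algorithm for maximum weight matching with polynomially bounded weights.

Parity constraints, which appear in [3, Theorem 4], are not covered either. They invalidate (2): in a cycle with all degrees required to be even, only $0$ and $m$ edges are possible. Together with a prescribed size they even express Exact Matching. Require degree 1 at the original vertices, and subdivide each red edge by a vertex required to have even degree. A perfect matching with $r$ red edges then corresponds to a factor with $n/2+r$ edges. To our knowledge, no deterministic polynomial algorithm for Exact Matching in general graphs is known; see [13].
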